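# Private Motif Selection on Erdős–Rényi Graphs: A Sharp Threshold and a Staircase

Claude

*Autonomous unpublished manuscript*

## Abstract

Motif selection asks for a vertex that lies in many copies of a fixed graph $H$, or for a $k$-set that contains many copies. Nguyen and Vullikanti bounded the regret of a locally calibrated exponential mechanism for these problems on sparse Erdős–Rényi graphs. We ask how well the *best* edge-private selector performs there.

For vertex selection, the answer is a sharp threshold in the privacy budget. Let $p=n^{-\alpha}$ be dense enough for all rooted subgraph counts to concentrate. For every connected $H$ and all but finitely many such $\alpha$, we compute a critical budget $\varepsilon_c\to0$. Below it, every private selector misses the maximizer with high probability, and we determine the optimal expected regret with its leading constant. Above it, a polynomial-time pure-DP selector returns an exact maximizer with probability at least $1-\varepsilon_c/\varepsilon-o(1)$.

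Far below the threshold, we determine the optimal expected score for both vertex and $k$-set selection. It follows a staircase whose levels count the edges that must be deleted from $H$ to destroy all of its rare subgraphs. An exponential mechanism that scores candidates by a hitting number attains every level.

## 1 Introduction

A selection algorithm receives a dataset and returns one of finitely many candidates. Its regret is the gap between the best score and the score of its output. Under differential privacy (DP), the usual selector is the exponential mechanism (EM) [MT07], whose regret bound is proportional to the sensitivity of the score.

Motif counts are highly sensitive on worst-case graphs and much less sensitive on typical ones. Nguyen and Vullikanti [NV26] exploit this by calibrating EM to a private bound on local sensitivity. For a motif with $h$ vertices, their vertex selector has regret

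$$O\Big(\frac{\log n}{\varepsilon}\Big[(np+\log n)^{h-2}+\frac{n^{h-3}\log n}{\varepsilon}\Big]\Big)\tag{1}$$

on $G(n,p)$, when $\delta$ and the failure probabilities are inverse polynomial. They prove a similar bound for $k$-sets. Their benchmark is global sensitivity. We study a different question: *Among all selectors that are edge-private on every graph, what is the best possible performance on $G(n,p)$?*

Sensitivity bounds do not answer it, for three reasons.

1. The best vertex may lead by much more than the local sensitivity, so the optimal regret may be zero.
2. The best score to give EM need not be the motif count.
3. Worst-case lower bounds say little about a random input. A selector is limited both by privacy and by the information that one candidate can carry, and these two limits bind on different parts of $H$.

### 1.1 Contributions

Let $\mu$ be the expected score of a fixed candidate. Let $\Phi$ be, up to constants, the expected number of copies per vertex of the rarest subgraph of $H$. Section 2 gives the precise definitions.

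- **Zero regret.** If $\varepsilon^2\Phi\ge\log^Cn$, a polynomial-time pure-DP selector returns an exact best vertex with high probability (Theorem 4.1). In this regime, (1) improves to zero.
- **A sharp threshold.** We locate the critical budget exactly and give the optimal regret curve (Theorem 4.2). For cliques, $\varepsilon_c\sim\sqrt{2\log n/\min\{np,\mu\}}$.
- **A staircase.** Far below the threshold, the optimal gain over a uniform guess is $(1+o(1))(e^{\varepsilon\tau}-1)\mu$ for an explicit integer $\tau$, except at the boundaries between steps. For vertex selection, this expression is averaged over the positions in $H$ (Theorem 5.2).
- **The optimal order.** We determine the optimal gain up to constants for both problems, including at those boundaries (Corollary 6.3).

All our selectors satisfy pure DP. All our lower bounds hold for every $(\varepsilon,\delta)$-DP selector with polynomially small $\delta$.

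**Table 1.** Scope of the results. $\mathrm{Reg}_0$ is the expected regret of a uniform guess. For vertices, the last two rows assume (10).

| Problem | Regime | Best private selector |
|---|---|---|
| Vertex | $\varepsilon^2\Phi\ge\log^Cn$ | Exact with probability $1-o(1)$ |
| Vertex, $p=n^{-\alpha}$ | $\varepsilon/\varepsilon_c>1$ fixed | Exact with probability at least $1-\varepsilon_c/\varepsilon-o(1)$ |
| Vertex, $p=n^{-\alpha}$ | $\varepsilon/\varepsilon_c<1$ fixed | Exact with probability $o(1)$; regret is an explicit fraction of $\mathrm{Reg}_0$ |
| Vertex ($k=1$) or $k$-set | $\varepsilon^2\Phi=o(\log\frac nk)$ | Regret $(1-o(1))\mathrm{Reg}_0$; gain follows the staircase |
| Vertex ($k=1$) or $k$-set | Any bounded $\varepsilon$ | Gain $\Theta\big(\mu\min\{\varepsilon,\sqrt{\log(n/k)/\Phi}\}\big)$ |

### 1.2 Structure of the paper

Section 2 sets up the model and the probabilistic tools, and Section 3 discusses related work. Section 4 gives the selectors at and above the threshold. Section 5 gives the selector for the staircase. Section 6 proves the matching lower bounds, and Section 7 specializes the results to cliques. Appendix A proves a Gaussian comparison lemma.

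## 2 Preliminaries

Fix a connected graph $H$ with $h\ge2$ vertices. Write $v_F$, $e_F$ and $\operatorname{aut}(F)$ for the numbers of vertices, edges and automorphisms of $F$. Write $\operatorname{sub}(F,A)$ for the number of copies of $F$ in $A$.

A *pattern* is a subgraph of $H$, up to isomorphism, with at least one edge and no isolated vertex. Copies need not be induced. We identify graphs on $[n]$, and copies in them, with their edge sets.

**Definition 2.1 (Motif selection [NV26]).** In the *vertex problem*, the candidates are the vertices, and $r$ *covers* a copy $K$ if $r\in V(K)$. In the *set problem*, the candidates are the $k$-sets, and $r$ covers $K$ if $V(K)\subseteq r$. Let $q_F(G,r)$ be the number of copies of $F$ in $G$ covered by $r$. The score is $q=q_H$.

In the vertex problem, put $k=1$ and $N=n$. In the set problem, assume $h\le k=o(n)$ and put $N=k$. In both problems, let

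$$m=\binom nk,\qquad L=\log\frac nk,\qquad \varphi_F=N^{v_F-1}p^{e_F},\qquad \Phi=\min_F\varphi_F .$$

A pattern attaining this minimum is a *bottleneck*. For $G\sim G(n,p)$, let $\mu_F$ and $\sigma_F^2$ be the mean and variance of $q_F(G,r)$, and put $\mu=\mu_H$ and $\sigma=\sigma_H$. Then $\mu_F=\Theta(k\varphi_F)$ and $\log m=\Theta(kL)$.

**Privacy and regret.** A selector $R$ is $(\varepsilon,\delta)$-DP if $\Pr[R(G)\in A]\le e^\varepsilon\Pr[R(G')\in A]+\delta$ for every event $A$ and all graphs $G,G'$ that differ in one edge. Selectors may depend on $p$. Define

$$\mathrm{Gain}^*=\sup_R\mathbb E\,q(G,R)-\mu,\qquad \mathrm{Reg}_0=\mathbb E\max_rq(G,r)-\mu,$$

where the supremum is over all $(\varepsilon,\delta)$-DP selectors. The optimal expected regret is $\mathrm{Reg}^*=\mathrm{Reg}_0-\mathrm{Gain}^*$.

Throughout, $n\to\infty$ and

$$p\to0,\qquad 0<\varepsilon=O(1),\qquad 0\le\delta\le\varepsilon p^{e_H}n^{-h-1}.\tag{2}$$

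Constants may depend on $H$ and on other fixed parameters, and $\tilde O$ hides fixed powers of $\log n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$.

**Lemma 2.2 (Two standard facts).**

(a) If $0\le f_r(G+e)-f_r(G)\le1$ for all $r,G,e$, then sampling $r$ with probability $\pi_G(r)\propto e^{\varepsilon f_r(G)}$ is $\varepsilon$-DP.

(b) Suppose a law has a density with respect to $G(n,p)$ that changes by a factor of at most $e^t$ when one edge is toggled, and that $e^tp\le1$. Then a sample from it can be coupled to lie between $\Gamma_-\sim G(n,e^{-t}p)$ and $\Gamma_+\sim G(n,e^tp)$. In particular, this applies to the law of $G$ given the output of a $t$-DP mechanism.

*Proof.* For (a), adding an edge multiplies both the weight and the normalizer by factors in $[1,e^\varepsilon]$. For (b), reveal the vertex pairs in order. Each conditional edge probability lies in $[e^{-t}p,e^tp]$. Generate all three graphs by thresholding the same independent uniform variables. ∎

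**Concentration.** We use the Kim–Vu inequality [KV00]. Let $Y$ be a multilinear polynomial of degree at most $d$, with nonnegative coefficients, in at most $n^2$ independent indicators. Put $E'=\max_{A\ne\emptyset}\mathbb E\,\partial_AY$ and $E=\max\{\mathbb EY,E'\}$. Then, for $\lambda>1$,

$$\Pr\big[|Y-\mathbb EY|>C_d\sqrt{EE'}\,\lambda^d\big]=O(n^{2d}e^{-\lambda}).$$

**Lemma 2.3 (Weighted rooted counts).** Let $J$ be a subgraph of $H$, possibly with isolated vertices. Suppose $n^{v_F-1}p^{e_F}\ge\Psi\ge1$ for every pattern $F$ in $J$. Fix $w\in V(J)$ and $v\in[n]$, and let

$$Y=\sum_\iota c_\iota\mathbf 1[\iota(E(J))\subseteq G],\qquad \nu=n^{v_J-1}p^{e_J},$$

where $\iota$ ranges over injections $V(J)\to[n]$ with $\iota(w)=v$, and $c_\iota\in[0,1]$. Then w.o.p.

$$|Y-\mathbb EY|=\tilde O(\nu/\sqrt\Psi),\qquad Y(G\cup A)-Y(G\setminus A)=\tilde O(\nu/\Psi)\quad\text{for all }|A|\le e_H .$$

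*Proof.* We have $\mathbb EY\le\nu$. For a nonempty edge set $A$, the derivative $\partial_AY$ vanishes unless $A$ is a copy of a pattern in $J$. In that case,

$$\mathbb E\,\partial_AY=O(n^{v_J-v_A}p^{e_J-e_A})=O(\nu/\Psi).$$

Apply Kim–Vu with $\lambda=\log^2n$ to $Y$ and to each $\partial_AY$. Finally, $Y(G\cup A)-Y(G\setminus A)\le\sum_{\emptyset\ne A'\subseteq A}\partial_{A'}Y(G)$. ∎

**Covariances.** The rest of this section concerns the vertex problem. Put $t_{J,A}=\operatorname{sub}(J,A)\,v_J/v_A$. For patterns $A,B$ and vertices $v\ne v'$,

$$\begin{aligned}\operatorname{Cov}(q_A(G,v),q_B(G,v))&=\mu_A\mu_B\sum_J\frac{(1-p^{e_J})\,t_{J,A}\,t_{J,B}+O(1/n)}{\mu_J},\\ \operatorname{Cov}(q_A(G,v),q_B(G,v'))&=O\Big(\frac{\mu_A\mu_B}{n\Phi}\Big).\end{aligned}\tag{3}$$

To see this, group pairs of copies by the pattern $J$ formed by their common edges. Each pair contributes $p^{e_A+e_B-e_J}(1-p^{e_J})$. The main term counts pairs whose common vertices are exactly those of $J$ and include $v$. It uses the fact that a copy of $A$ at $v$ contains, on average, $t_{J,A}$ copies of $J$ at $v$. Every other configuration has at least one fewer free vertex.

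In particular, $\sigma_A=\Theta(\mu_A/\sqrt\Phi)$ whenever $A$ contains a bottleneck. For such $A$, put $Y_{A,v}=(q_A(G,v)-\mu_A)/\sigma_A$. Also put

$$b=\sqrt{2\log n},\qquad \chi(t)=\begin{cases}1+t^2,&0\le t\le1,\\2t,&t\ge1.\end{cases}$$

**Lemma 2.4 (Gaussian comparison).** There is $C=C(H)$ with the following property. Suppose $\Phi\ge\log^Cn$. Let $U_v=\sum_Ax_AY_{A,v}$, where the coefficients are fixed and each $A$ contains a bottleneck. Suppose $\operatorname{Var}U_v=t^2+O(n^{-c})$ for constants $t\ge0$ and $c>0$. Then:

(a) $\mathbb E\log\sum_ve^{bU_v}=(\chi(t)+o(1))\log n$.

(b) $\mathbb E|\max_vU_v-tb|=O(1)$.

(c) If $t>1$, the largest of the weights $e^{bU_v}/\sum_{v'}e^{bU_{v'}}$ has expectation at least $1-1/t-o(1)$.

(d) If $t=0$, then $\mathbb E\max_v|U_v|=O(\log^{-2}n)$.

The proof is in Appendix A.

## 3 Related work

The closest work is [NV26], which poses both problems and proves (1). Its lower bounds concern Gibbs laws on specially constructed datasets. It gives no lower bound on $G(n,p)$. Bafna and Ullman [BU17] and Steinke and Ullman [SU17] prove selection lower bounds, up to constants, for linear scores.

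Our capped counts adapt the linear-programming Lipschitz extension of Kasiviswanathan et al. [KNRS13]; see also [BBDS13]. Combining that extension with Kim–Vu and the usual EM tail bound gives vertex regret $\tilde O(\mu/(\varepsilon\Phi))$ when $\Phi\ge1$. This is the best bound we know how to obtain directly from earlier tools. It does not give exact recovery in general, and it does not locate the threshold. Our hitting number is a distance-type score, in the spirit of inverse sensitivity [AD20].

Private estimation of the edge density of $G(n,p)$ is well understood [CDHS24]. Random graphs also serve as hard instances for releasing many motif counts [PX25, CBP26]. These works concern numerical answers.

**Extremes of rooted counts have been studied without privacy.** See Spencer [Sp90], Šileikis and Warnke [ŠW22], Isaev et al. [IRZZ21] for cliques, and Araújo et al. [AGŠW23] for trees. The last two already reduce a maximum motif count to the maximum degree in suitable ranges. Lemma 2.4 is only a tool here. Its proof combines size-bias coupling [GR96] with the smooth-maximum interpolation of [CCK13], and the limiting object is Derrida's random energy model [De81].

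Two further ideas enter our lower bounds. The first is stochastic domination of the input given a private output, as used in privacy auditing [SNJ23]. The second is the mutual-information bound on selection bias of Russo and Zou [RZ16]. Their basic bound assumes sub-Gaussian scores, which sparse motif counts need not be at the scale of their variance. Lemma 6.2 shows that privacy can replace that assumption.

## 4 Capped counts and exact selection

This section treats the vertex problem. Choose some patterns, a weight in $[0,1]$ for each, and a cap $B\ge1$. Let $K$ range over the copies of these patterns in $G$ that contain $v$, and let $\theta_K$ be the weight of $K$. The *capped count* is

$$f_v^B(G)=\max\Big\{\sum_K\theta_Kz_K:\ 0\le z_K\le1,\ \sum_{K\ni e}z_K\le B\text{ for every edge }e\Big\}.$$

It is computable in polynomial time. It equals the weighted count whenever no edge lies in more than $B$ of these copies.

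Adding an edge $e$ cannot decrease $f_v^B$. It increases it by at most $B$, because we can set $z_K=0$ for all $K\ni e$. Hence EM with score $f^B/B$ is $\varepsilon$-DP by Lemma 2.2(a).

### 4.1 Zero regret

**Theorem 4.1 (Exact selection).** There is $C=C(H)$ such that, if $\varepsilon^2\Phi\ge\log^Cn$, a polynomial-time $\varepsilon$-DP selector returns a maximizer of $q(G,\cdot)$ with probability $1-o(1)$.

*Proof.* Use the pattern $H$ with weight one and $B=(\mu/\Phi)\log^{C'}n$. For large enough $C'$, Lemma 2.3 gives $f_v^B=q(G,v)$ for all $v$ w.o.p. On this event the sampling weights are proportional to $e^{b'Y_{H,v}}$, where

$$b'=\varepsilon\sigma/B=\Theta(\varepsilon\sqrt\Phi/\log^{C'}n).$$

For large enough $C$, we have $b'/b\to\infty$. The largest normalized weight belongs to a maximizer and is nondecreasing in $b'$. Lemma 2.4(c) with $U_v=tY_{H,v}$ therefore gives success probability at least $1-1/t-o(1)$ for every fixed $t>1$. ∎

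### 4.2 The sharp threshold

Let $p=n^{-\alpha}$ for a fixed $\alpha$ with $0<\alpha<\min_F(v_F-1)/e_F$. Then $\Phi=n^\kappa$ for some $\kappa>0$.

Call $\alpha$ *generic* if all bottlenecks have the same number of edges, and hence the same number of vertices. Only finitely many $\alpha$ are not generic. Fix a generic $\alpha$. Choose $0<c\le\alpha$ such that every pattern that is not a bottleneck has $\varphi_F\ge n^c\Phi$.

Let $F_1,\dots,F_s$ be the bottlenecks, and put $\rho_i=v_{F_i}/\operatorname{aut}(F_i)$. Let $u\in\mathbb R^s$ be the unit vector with $u_i\propto\operatorname{sub}(F_i,H)/\sqrt{\rho_i}$. Define

$$M(a)=\max\{\langle u,x\rangle:\ \|x\|_2\le1,\ x_i\le a\sqrt{\rho_i}\text{ for all }i\},\qquad a_c=\max_i\frac{u_i}{\sqrt{\rho_i}} .$$

Thus $M(a)=1$ exactly when $a\ge a_c$. The critical budget is $\varepsilon_c=a_cb/\sqrt\Phi$.

**Theorem 4.2 (Sharp threshold).** Let $\alpha$ be generic, and let $\varepsilon=ab/\sqrt\Phi$ for a fixed $a>0$.

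(i) We have $\mathrm{Reg}_0=(1+o(1))\sigma b$ and

$$\mathrm{Reg}^*=(1-M(a)+o(1))\,\mathrm{Reg}_0 .$$

(ii) If $\varepsilon<\varepsilon_c$, every $(\varepsilon,\delta)$-DP selector returns a maximizer with probability $o(1)$.

(iii) If $\varepsilon>\varepsilon_c$, some selector returns a maximizer with probability at least $1-\varepsilon_c/\varepsilon-o(1)$.

Polynomial-time $\varepsilon$-DP selectors attain (i) and (iii).

When there is a single bottleneck $F$, the formulas become

$$\varepsilon_c\sim\sqrt{\frac{2\log n}{\mu_F}},\qquad \frac{\mathrm{Reg}^*}{\mathrm{Reg}_0}\to\Big(1-\frac{\varepsilon}{\varepsilon_c}\Big)_+ .\tag{4}$$

To reach the exact constant, we count bottlenecks in place of $H$ and lower the cap to one. This may discard far more than a standard deviation's worth of copies. The next lemma shows that all vertices lose nearly the same amount, and EM is unaffected by a common shift.

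**Lemma 4.3 (A cap of one suffices).** Give the bottlenecks fixed weights $\theta_i\in[0,1]$, and put $X_v=\sum_i\theta_iq_{F_i}(G,v)$. There is a deterministic number $d_n$ such that

$$\mathbb E\max_v|X_v-f_v^1-d_n|\le n^{-\Omega(1)}\sqrt\Phi .$$

*Proof.* Fix $v$. Call a graph *good* if each edge lies in at most $B$ bottleneck copies at $v$. By Lemma 2.3, we can choose $B=\tilde O(1)$ so that $G(n,3p)$ is good w.o.p. Subgraphs of good graphs are good.

Put $Q=f_v^B-f_v^1$. Toggling an edge changes $Q$ by at most $B$, and $Q=X_v-f_v^1$ on good graphs.

Adding one copy to the list used in the linear program raises $X_v-f_v^1$ by an amount in $[0,1]$. The increase is zero if that copy shares no edge with the others. Suppose $\Gamma_-\subseteq\Gamma_+$ and $\Gamma_+$ is good. Then the values of $Q$ on graphs between them differ by at most

$$P=\#\{(K,K'):\ K\ne K'\text{ are bottleneck copies at }v\text{ in }\Gamma_+,\ K\cap K'\ne\emptyset,\ K\not\subseteq\Gamma_-\}.$$

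Let $|t|\le1/B$. By Lemma 2.2(b), both $G(n,p)$ and its tilt by $e^{tQ}$ can be coupled between the same graphs $\Gamma_\pm\sim G(n,e^{\pm|t|B}p)$. Given $\Gamma_+$, each of its edges is missing from $\Gamma_-$ with probability at most $2|t|B$.

The common edges of two distinct bottleneck copies form a pattern $J$ with fewer edges. By genericity, $\varphi_J\ge n^c\Phi$. The expected number of pairs in $\Gamma_+$ with this overlap is $O(\Phi^2/\varphi_J)$. Consequently,

$$\Big|\frac{d}{dt}\log\mathbb E\,e^{t(Q-\mathbb EQ)}\Big|\le\mathbb EP+n^{-\omega(1)}=O(|t|Bn^{-c}\Phi)+n^{-\omega(1)}.$$

Take $t_0=n^{\min\{c,\kappa\}/4}\Phi^{-1/2}$, which is less than $1/B$ for large $n$. Integration gives $\log\mathbb E\,e^{\pm t_0(Q-\mathbb EQ)}=o(1)$. By Jensen's inequality, the maximum of $|Q-\mathbb EQ|$ over all vertices has expectation at most $(\log(2n)+o(1))/t_0$.

Set $d_n=\mathbb EQ$, which does not depend on $v$. The lemma follows because $G$ is good for every vertex w.o.p. ∎

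*Proof of achievability in Theorem 4.2.* Write $Y_v=(Y_{F_1,v},\dots,Y_{F_s,v})$. In (3), the patterns $J$ that are not bottlenecks contribute only $O(n^{-c})$ to any correlation. Hence $\sigma_{F_i}^2=(1+O(n^{-c}))\rho_i\Phi$, and for fixed $x\in\mathbb R^s$ and $\lambda\in\mathbb R$,

$$\operatorname{Var}(\langle x,Y_v\rangle+\lambda Y_{H,v})=\|x+\lambda u\|_2^2+O(n^{-c}).\tag{5}$$

Parts (b) and (d) of Lemma 2.4 now give

$$\mathbb E|\max_vY_{H,v}-b|=O(1),\qquad \mathbb E\max_v|Y_{H,v}-\langle u,Y_v\rangle|=O(\log^{-2}n).\tag{6}$$

The first estimate proves the formula for $\mathrm{Reg}_0$.

Fix $x$ with $0\le x_i\le a\sqrt{\rho_i}$. Run EM with score $f^1$ and weights $\theta_i=x_i/(a\sqrt{\rho_i})$. By Lemmas 4.3 and 2.4(b), there is a deterministic $d'_n$ such that

$$\mathbb E\max_v|\varepsilon f_v^1-d'_n-b\langle x,Y_v\rangle|=o(1).\tag{7}$$

For (i), let $x$ attain $M(a)$. Its coordinates are nonnegative because those of $u$ are positive. Consider

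$$\Lambda_n(\lambda)=\frac1{\log n}\,\mathbb E\log\sum_v\exp\{\varepsilon f_v^1-d'_n+\lambda bY_{H,v}\}.$$

By (5), (7) and Lemma 2.4(a),

$$\Lambda_n(\lambda)\to\chi(\|x+\lambda u\|_2).\tag{8}$$

Each $\Lambda_n$ is convex. Since $\|x\|_2\le1$, the limit is differentiable at zero, with derivative $2\langle u,x\rangle$. Therefore $\Lambda_n'(0)\to2\langle u,x\rangle$. Since $\Lambda_n'(0)=b\,\mathbb EY_{H,R}/\log n$, we obtain

$$\mathbb E\,q(G,R)-\mu=(M(a)+o(1))\,\sigma b.\tag{9}$$

For (iii), take $x=(a/a_c)u$, which satisfies $x_i\le a\sqrt{\rho_i}$. By (6) and (7), the log-weights equal $(a/a_c)bY_{H,v}$, up to a common shift and an error whose maximum tends to zero in probability. Lemma 2.4(c) gives success probability at least $1-a_c/a-o(1)$. ∎

## 5 Hitting numbers and the staircase

We now treat both problems. Call a pattern *light* if $\varepsilon^2\varphi_F/L\to0$, and *heavy* if $\varepsilon^2\varphi_F/L\to\infty$. For the vertex problem, we assume in this section that

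$$\varepsilon^2n\Phi/\log n\to\infty .\tag{10}$$

This allows budgets almost a factor $\sqrt n$ below the threshold. The set problem needs no such assumption.

**Definition 5.1 (Hitting number).** Fix a family $\mathcal F$ of patterns. Let $g_r(G)$ be the least number of edges whose removal from $G$ destroys every copy of a member of $\mathcal F$ covered by $r$.

For $w\in V(H)$, let $\tau_w$ be the corresponding number for $H$ itself. In the vertex problem, the removed edges must destroy all such copies in $H$ that contain $w$. In the set problem, they must destroy all such copies in $H$, so $\tau_w=\tau$ does not depend on $w$.

Adding an edge raises $g_r$ by zero or one. Hence EM with score $g$ is $\varepsilon$-DP.

**Theorem 5.2 (Staircase).** Suppose every pattern is light or heavy, and let $\mathcal F$ be the family of light patterns. Then

$$\mathrm{Gain}^*=\mu\Big[\frac1h\sum_{w\in V(H)}(e^{\varepsilon\tau_w}-1)+o(\varepsilon)\Big].\tag{11}$$

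The next proposition proves achievability.

**Proposition 5.3 (Hitting-number selection).** For any fixed family $\mathcal F$ of light patterns, the selector $\pi_G(r)\propto e^{\varepsilon g_r(G)}$ has gain at least the right side of (11).

*Proof.* Let $R$ and $R'$ be independent samples from $\pi_G$. We view both as $k$-sets.

*Step 1: the output carries little information.* By symmetry, $R$ is marginally uniform. Jensen's inequality for the normalizer gives, for any fixed candidate $r$,

$$I(R;G)=\mathbb E\log(m\,\pi_G(R))\le\varepsilon\big(\mathbb E\,g_R(G)-\mathbb E\,g_r(G)\big).$$

By Lemma 2.2(b) and monotonicity, $\mathbb E\,g_R(G)\le\mathbb E\,g_r(\Gamma)$ for $\Gamma\sim G(n,e^\varepsilon p)$. Enlarging a graph raises $g_r$ by at most the number of new covered copies of members of $\mathcal F$. Thus

$$I(R;G)\le\varepsilon\sum_{F\in\mathcal F}(e^{\varepsilon e_F}-1)\mu_F=o(kL).$$

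*Step 2: two samples barely overlap.* Put $m_v=\Pr[v\in R\mid G]$, so that $\sum_vm_v=k$. The entropy of $R$ is at least $kL$. By subadditivity, its conditional entropy given $G$ is at most $\mathbb E\sum_vm_v\log(e/m_v)$. Therefore

$$\mathbb E\sum_vm_v\log(m_ve^L)\le I(R;G)+k .$$

For $z\in[0,1]$, the two cases $z\le e^{-L/2}$ and $z>e^{-L/2}$ give

$$z^2\le e^{-L/2}z+\frac2L\big(z\log(ze^L)+e^{-L}\big).$$

Summing over $v$ yields

$$\mathbb E|R\cap R'|=\mathbb E\sum_vm_v^2\le ke^{-L/2}+\frac2L\big(I(R;G)+2k\big)=o(k).\tag{12}$$

*Step 3: plant one copy.* Given $(G,R,R')$, choose $K$ uniformly among the copies of $H$ in the complete graph that $R$ covers. Conditioning $G(n,p)$ on containing a copy is the same as adding that copy. Hence

$$\mathbb E\,q(G,R)=\mu\,\mathbb E\,\frac{\pi_{G\cup K}(R)}{\pi_G(R)}=\mu\,\mathbb E\,\frac{e^{\varepsilon\Delta_R}}{\sum_r\pi_G(r)e^{\varepsilon\Delta_r}},$$

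where $\Delta_r=g_r(G\cup K)-g_r(G)\in[0,e_H]$.

If $K\cap G=\emptyset$, a hitting set for $G\cup K$ contains disjoint hitting sets for $G$ and for $K$. In that case $\Delta_R\ge g_R(K)$. The denominator is at most $1+O(\varepsilon)\Pr[\Delta_{R'}>0\mid G,R,K]$. It follows that

$$\frac{\mathbb E\,q(G,R)}\mu\ge\mathbb E\,e^{\varepsilon g_R(K)}-O(\varepsilon)\big(\Pr[K\cap G\ne\emptyset]+\Pr[\Delta_{R'}>0]\big).$$

The first term equals $h^{-1}\sum_we^{\varepsilon\tau_w}$. Lemma 2.2(b) gives $\Pr[K\cap G\ne\emptyset]=O(p)=o(1)$.

*Step 4: the planted copy rarely affects $R'$.* In the set problem, $\Delta_{R'}>0$ requires $R'$ to contain a vertex of $K$. This has probability at most $h\,\mathbb E|R\cap R'|/k$, which is $o(1)$ by (12).

In the vertex problem, (12) gives $R'\ne R$, and hence $R'\notin V(K)$, with probability $1-o(1)$. Condition on such values of $R,R',K$. The pair $(R,R')$ is $2\varepsilon$-DP, so $G$ is dominated by $G(n,e^{2\varepsilon}p)$.

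If $\Delta_{R'}>0$, then $G\cup K$ contains a copy of some $F\in\mathcal F$ at $R'$ that meets $K$ in a nonempty edge set $J$. For each of the boundedly many pairs $(F,J)$, the expected number of such copies is

$$O(n^{v_F-v_J-1}p^{e_F-e_J})=O\Big(\frac{\varphi_F}{n\varphi_J}\Big).$$

This is $o(1)$ by lightness and (10). ∎

## 6 Lower bounds

We prove two inequalities that hold for every private selector. The first removes edges of the motif, at the price of a factor $e^\varepsilon$ each. The second shows that the count of what remains cannot be biased much when its variance is small.

Fix a pattern $F$ and $w\in V(F)$. Let $I_w(r)$ be the set of injections $\iota:V(F)\to[n]$ with $\iota(w)=r$ in the vertex problem, or with image inside $r$ in the set problem. For $D\subseteq E(F)$, define

$$q_{F,w}^D(G,r)=c_F\,p^{|D|}\sum_{\iota\in I_w(r)}\mathbf 1[\iota(E(F)\setminus D)\subseteq G].$$

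Here $c_F=v_F/\operatorname{aut}(F)$ in the vertex problem and $c_F=1/\operatorname{aut}(F)$ in the set problem. Every $q_{F,w}^D$ has mean $\mu_F$, and $q_F$ is the average of $q_{F,w}^\emptyset$ over $w$.

**Lemma 6.1 (Edge deletion).** Let $R$ be an $(\varepsilon,\delta)$-DP selector that may abstain, in which case all scores are zero. Then

$$\mathbb E\,q_{F,w}^\emptyset(G,R)\le e^{\varepsilon|D|}\,\mathbb E\,q_{F,w}^D(G,R)+O(\varepsilon\mu_F/n).$$

*Proof.* Fix an injection $\iota$. Put $K=\iota(E(F))$, $K^-=\iota(E(F)\setminus D)$ and $A=\{r:\iota\in I_w(r)\}$. The graphs $G\cup K$ and $G\cup K^-$ differ in at most $|D|$ edges. Group privacy gives

$$\begin{aligned}\Pr[K\subseteq G,\ R\in A]&=p^{e_F}\Pr[R(G\cup K)\in A]\\&\le e^{\varepsilon|D|}p^{|D|}\Pr[K^-\subseteq G,\ R\in A]+O(\delta p^{e_F}).\end{aligned}$$

Sum over the at most $n^h$ injections, and use (2) and $\mu_F\ge p^{e_F}$. ∎

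**Lemma 6.2 (Bias of a private selection).** Let $(Y_r)$ be multilinear polynomials in the edge indicators, with nonnegative coefficients and degree at most $e_H$. Suppose each has mean $\mu$ and variance at most $V$ under $G(n,p)$, and takes values at most $Y_{\max}$. Then every $(\varepsilon,\delta)$-DP selector satisfies

$$\mathbb E\,Y_R(G)\le\mu+O\big(\sqrt{V\log m}\big)+n^2\delta Y_{\max}.$$

*Proof.* Order the vertex pairs. Put $W_i=\Pr[G_i=1\mid R,G_{<i}]$ and $p_+=e^\varepsilon p$. Writing $\mathrm{kl}$ for binary relative entropy, the chain rule gives

$$\sum_i\mathbb E\,\mathrm{kl}(W_i\|p)=I(R;G)\le\log m.\tag{13}$$

Let $A$ be an event determined by $(R,G_{<i})$. Privacy and the independence of the edges give $\Pr[A,G_i=1]\le p(e^\varepsilon\Pr[A]+\delta)$. Taking $A=\{W_i>p_+\}$ shows that $\mathbb E(W_i-p_+)_+\le\delta$.

Generate $R$ first, and then independent uniform variables $\xi_i$. Set

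$$G_i=\mathbf 1[\xi_i\le W_i],\qquad \Gamma_i=\mathbf 1[\xi_i\le p_+],\qquad \tilde G=G\cap\Gamma .$$

Then $\Gamma\sim G(n,p_+)$ is independent of $R$, and $\Pr[\tilde G\ne G]\le n^2\delta$. Given $(R,\xi_{<i})$, the indicator $\tilde G_i$ has mean $\tilde W_i=\min\{W_i,p_+\}$.

Replacing the variables by $p$ one at a time gives

$$Y_r(z)-\mu=\sum_i(z_i-p)\,S_{r,i}(z_{<i}),$$

where each $S_{r,i}$ has nonnegative coefficients. These summands are orthogonal under $G(n,p)$, so $\sum_i\mathbb E\,S_{r,i}^2\le V/(p(1-p))$ under that law. Raising the density to $p_+$ multiplies each expectation by at most $e^{2\varepsilon e_H}$. Hence $\sum_i\mathbb E\,S_{R,i}(\Gamma)^2=O(V/p)$.

For $z\ge p$, the function $\mathrm{kl}(z\|p)$ is increasing and at least $(z-p)^2/(2z)$. By (13), $\sum_i\mathbb E(\tilde W_i-p)_+^2\le2p_+\log m$. Monotonicity and Cauchy–Schwarz now give

$$\mathbb E\,Y_R(\tilde G)-\mu\le\sum_i\mathbb E\big[(\tilde W_i-p)_+\,S_{R,i}(\Gamma)\big]=O\big(\sqrt{V\log m}\big).$$

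Replacing $\tilde G$ by $G$ costs at most $n^2\delta Y_{\max}$. ∎

*Proof of the converse in Theorem 5.2.* For each $w$, choose an edge set $D$ that attains $\tau_w$. Group pairs of injections by their common edges. This bounds $\operatorname{Var}(q_{H,w}^D)/\mu^2$ by a sum over the subgraphs $F$ of $H-D$ that have an edge and no isolated vertex. There are two cases.

- In the set problem, or if $w\in V(F)$, the term is $O(1/(k\varphi_F))$. The choice of $D$ makes $F$ heavy.
- In the vertex problem with $w\notin V(F)$, the term is $O(1/(n\varphi_F))$, and (10) applies.

Thus the variance is $o(\varepsilon^2\mu^2/(kL))$. Also $q_{H,w}^D\le\mu p^{-e_H}$. Lemma 6.2 and (2) give $\mathbb E\,q_{H,w}^D(G,R)\le\mu(1+o(\varepsilon))$. Apply Lemma 6.1 and average over $w$. ∎

*Proof of the converse in Theorem 4.2.* Let $R$ be any $(\varepsilon,\delta)$-DP selector. We first show that, for each bottleneck $F=F_i$,

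$$Y_{F,R}\le(a\sqrt{\rho_i}+o_P(1))\,b,\tag{14}$$

where $o_P(1)$ tends to zero in probability.

Fix $a'>a$ and $z>a'\sqrt{\rho_i}$, and put $\varepsilon'=(a'-a)b/\sqrt\Phi$. Let $f^1$ be the capped count of $F$ alone, with weight one. After selecting $R$, release $f_R^1+\operatorname{Lap}(1/\varepsilon')$. The joint output is $(\varepsilon+\varepsilon',\delta)$-DP. By Lemma 4.3, a public affine function $\hat Y$ of this release satisfies $\mathbb E|\hat Y-Y_{F,R}|=o(1)$.

Let $\mathcal E=\{\hat Y\ge zb\}$, and abstain outside $\mathcal E$. Apply Lemma 6.1 to this new selector, with budget $\varepsilon+\varepsilon'$ and with $D$ a single edge.

By genericity, $F-D$ contains no bottleneck. Lemma 2.3 with $\Psi=n^c\Phi$ therefore gives $q_{F,w}^D(G,v)=\mu_F+o(\sqrt\Phi)$ for all $v$ and $w$, w.o.p. Averaging over $w$ and normalizing,

$$\mathbb E[Y_{F,R}\mathbf 1_{\mathcal E}]\le(e^{\varepsilon+\varepsilon'}-1)\frac{\mu_F}{\sigma_F}\Pr[\mathcal E]+o(1)=a'\sqrt{\rho_i}\,b\Pr[\mathcal E]+o(b).$$

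The left side is at least $zb\Pr[\mathcal E]-o(1)$. Hence $\Pr[\mathcal E]\to0$. Since $z$ can be arbitrarily close to $a\sqrt{\rho_i}$, this proves (14).

Next, apply Lemma 2.4(b) to $\langle x,Y_v\rangle$ for each $x$ in an arbitrarily fine fixed net of the unit sphere. This gives $\max_v\|Y_v\|_2\le(1+o_P(1))b$. Together with (14) and compactness, it gives $\langle u,Y_R\rangle\le(M(a)+o_P(1))b$. By (6),

$$\max_vq(G,v)-q(G,R)\ge(1-M(a)-o_P(1))\,\sigma b .$$

Regret is nonnegative, so its expectation is at least $(1-M(a)-o(1))\sigma b$. Together with (9), this proves (i). If $a<a_c$, then $M(a)<1$, which proves (ii). ∎

**Corollary 6.3 (Order of the optimal gain).** In the set problem, and in the vertex problem under (10),

$$\mathrm{Gain}^*=\Theta\big(\mu\min\{\varepsilon,\sqrt{L/\Phi}\}\big).$$

If also $\varepsilon^2\Phi=o(L)$, then $\mathrm{Reg}^*=(1-o(1))\mathrm{Reg}_0$.

*Proof.* Lemma 6.1 with $D=E(H)$ gives $\mathrm{Gain}^*=O(\varepsilon\mu)$. Lemma 6.2 with $V=O(\mu^2/(k\Phi))$ gives $\mathrm{Gain}^*=O(\mu\sqrt{L/\Phi})$.

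For the remaining claims, we may pass to a subsequence on which a fixed pattern $F$ is a bottleneck. Take $\mathcal F=\{F\}$, so that some $\tau_w$ is at least one.

Put $\varepsilon_1=\min\{\varepsilon,\sqrt{L/\Phi}\}$, and suppose $\mathrm{Gain}^*=o(\varepsilon_1\mu)$ along a subsequence. Choose $\varepsilon_2$ with $\varepsilon_2/\varepsilon_1\to0$ so slowly that $\mathrm{Gain}^*=o(\varepsilon_2\mu)$ and, in the vertex problem, (10) holds for $\varepsilon_2$. The pattern $F$ is light at budget $\varepsilon_2$. Proposition 5.3 then gives $\mathrm{Gain}^*\ge(1/h-o(1))\varepsilon_2\mu$, a contradiction.

Finally, suppose $\varepsilon^2\Phi=o(L)$. For every constant $T$, Proposition 5.3 at budget $T\varepsilon$ gives $\mathrm{Reg}_0\ge(T/h-o(1))\varepsilon\mu$. Hence $\mathrm{Gain}^*=O(\varepsilon\mu)=o(\mathrm{Reg}_0)$. ∎

## 7 Applications

We evaluate the formulas for the two clique problems of [NV26], with $H=K_\ell$ and $\ell\ge3$.

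**Clique-participation vertex.** Let $p=n^{-\alpha}$ with $0<\alpha<2/\ell$. Among patterns on $j$ vertices, $K_j$ has the smallest exponent, namely $j-1-\alpha\binom j2$. This is strictly concave in $j$, so its minimum is at $j=2$ or $j=\ell$. The unique bottleneck is therefore an edge when $\alpha<2/(\ell+1)$, and $K_\ell$ when $\alpha>2/(\ell+1)$. In both cases, (4) holds with

$$\varepsilon_c\sim\sqrt{\frac{2\log n}{\min\big\{np,\ \binom{n-1}{\ell-1}p^{\binom\ell2}\big\}}}\,.$$

In the first range, the selector of Theorem 4.2 reads only the degrees.

For constant $\varepsilon$, the outcome is all or nothing. If $\alpha<2/\ell$, Theorem 4.1 gives zero regret with high probability. If $2/\ell<\alpha<2/(\ell-1)$, Corollary 6.3 shows that no private selector improves the expected regret of a uniform guess by a constant fraction.

**Clique-densest $k$-set.** Fix $\varepsilon$ and $0<\gamma<1$. Let $k=\lfloor n^\gamma\rfloor$ and $p=k^{-\alpha}$, with $\alpha>0$ irrational. A pattern is light exactly when $v_F-1<\alpha e_F$, and it is heavy otherwise. By Theorem 5.2, the optimal expected score is $(e^{\varepsilon\tau}+o(1))\mu$, where

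$$\tau=\begin{cases}\Big(\binom\ell2-\big\lfloor\frac{\ell-1}\alpha\big\rfloor\Big)_+,&\alpha<1,\\[2mm]\binom\ell2,&\alpha>1.\end{cases}$$

For $\alpha>1$, this holds because a single edge is light. For $\alpha<1$, a subgraph of $K_\ell$ with no light pattern has at most $\lfloor(\ell-1)/\alpha\rfloor$ edges. The resulting bound on $\tau$ is attained, by a theorem of Ruciński and Vince [RV86]. It states that for every $\ell-1\le j\le\binom\ell2$, some graph with $\ell$ vertices and $j$ edges satisfies $e_F/(v_F-1)\le j/(\ell-1)$ for all of its subgraphs $F$ with an edge.

**Table 2.** The staircase for the $K_4$-densest $k$-set.

| Range of $\alpha$ | $(0,\frac12)$ | $(\frac12,\frac35)$ | $(\frac35,\frac34)$ | $(\frac34,1)$ | $(1,\infty)$ |
|---|---|---|---|---|---|
| Limit of the optimal expected score divided by $\mu$ | $1$ | $e^{\varepsilon}$ | $e^{2\varepsilon}$ | $e^{3\varepsilon}$ | $e^{6\varepsilon}$ |

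## 8 Conclusions

On sparse random graphs, the cost of private motif selection is governed by the rare subgraphs of the motif. The rarest ones fix a sharp threshold for finding the best vertex. Far below that threshold, the hitting number of the light subgraphs fixes the optimal gain.

Several questions remain open. For $k$-sets with no light pattern, and at boundaries between steps not covered by Theorem 4.2, we determine only the order of the gain. We do not claim that the success probability $1-\varepsilon_c/\varepsilon$ is optimal. We also do not know whether the whole staircase can be attained in polynomial time.

## References

- [AD20] H. Asi, J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. NeurIPS 2020.
- [AGŠW23] P. Araújo, S. Griffiths, M. Šileikis, L. Warnke. Extreme local statistics in random graphs: maximum tree extension counts. arXiv:2310.11661.
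- [BBDS13] J. Blocki, A. Blum, A. Datta, O. Sheffet. Differentially private data analysis of social networks via restricted sensitivity. ITCS 2013.
- [Bo06] A. Bovier. *Statistical Mechanics of Disordered Systems*. Cambridge University Press, 2006.
- [BU17] M. Bafna, J. Ullman. The price of selection in differential privacy. COLT 2017.
- [CBP26] X. Chen, R. Bai, P. Peng. Differentially private range subgraph counting. arXiv:2606.08179.
- [CCK13] V. Chernozhukov, D. Chetverikov, K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.*, 2013.
- [CDHS24] H. Chen, J. Ding, Y. Hua, D. Steurer. Private edge density estimation for random graphs: optimal, efficient and robust. arXiv:2405.16663.
- [De81] B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B*, 1981.
- [GR96] L. Goldstein, Y. Rinott. Multivariate normal approximations by Stein's method and size bias couplings. *J. Appl. Probab.*, 1996.
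- [IRZZ21] M. Isaev, I. Rodionov, R.-R. Zhang, M. Zhukovskii. Extremal independence in discrete random systems. arXiv:2105.04917.
- [KNRS13] S. Kasiviswanathan, K. Nissim, S. Raskhodnikova, A. Smith. Analyzing graphs with node differential privacy. TCC 2013.
- [KV00] J. H. Kim, V. H. Vu. Concentration of multivariate polynomials and its applications. *Combinatorica*, 2000.
- [MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
- [NV26] D. Nguyen, A. Vullikanti. Local sensitivity in exponential selection: failure modes and valid calibrations. arXiv, October 2026.
- [PX25] P. Peng, H. Xu. Differentially private synthetic graphs preserving triangle-motif cuts. arXiv:2507.14835.
- [RV86] A. Ruciński, A. Vince. Strongly balanced graphs and random graphs. *J. Graph Theory*, 1986.
- [RZ16] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS 2016.
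- [SNJ23] T. Steinke, M. Nasr, M. Jagielski. Privacy auditing with one (1) training run. NeurIPS 2023.
- [Sp90] J. Spencer. Counting extensions. *J. Combin. Theory Ser. A*, 1990.
- [SU17] T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS 2017.
- [ŠW22] M. Šileikis, L. Warnke. Counting extensions revisited. arXiv:1911.03012.

## Appendix A. Proof for Section 2

*Proof of Lemma 2.4.* Let $Z$ be a vector of $n$ independent standard Gaussians, independent of $G$. We use two classical facts [De81; Bo06, Chapter 9]:

$$\mathbb E\log\sum_ve^{tbZ_v}=(\chi(t)+o(1))\log n,\qquad \mathbb E|\max_vZ_v-b|=o(1).\tag{15}$$

**Test functions.** Put $\beta=\log^3n$. A *log-sum* is a function $\Lambda(y)=\log\sum_\ell e^{\ell(y)}$, where $\ell$ runs over finitely many linear forms whose coefficient vectors have $\ell_1$-norm at most $\beta$. The zero function is a log-sum.

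Let $\psi=\zeta(\Lambda_1-\Lambda_2)$, where $\Lambda_1,\Lambda_2$ are log-sums and the first three derivatives of $\zeta$ are $O(1)$ on the range of $\Lambda_1-\Lambda_2$. We claim that

$$\mathbb E\psi(U)-\mathbb E\psi(tZ)=o(1).\tag{16}$$

Each derivative of a log-sum is a joint cumulant of the coefficients of $\ell$, under weights proportional to $e^{\ell(y)}$. It is therefore bounded by a sum of products of absolute moments. Moving $y$ by at most $1/\beta$ in each coordinate changes these weights by a factor of at most $e^2$. With the chain rule, this gives

$$\sum_{v_1,\dots,v_j}\ \sup_{\|z\|_\infty\le1/\beta}|\partial_{v_1}\cdots\partial_{v_j}\psi(y+z)|=O(\beta^j)\qquad(1\le j\le3).\tag{17}$$

**Integration by parts for counts.** Write $U_v=\sum_Kc_{v,K}(\mathbf 1[K\subseteq G]-p^{|K|})$, where $K$ ranges over the copies at $v$ in the complete graph. Since $\mu_A/\sigma_A=\Theta(\sqrt\Phi)$, we have $\sum_K|c_{v,K}|p^{|K|}=O(\sqrt\Phi)$. For any function $\Xi$ of the graph,

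$$\mathbb E[U_v\,\Xi(G)]=\sum_Kc_{v,K}\,p^{|K|}\,\mathbb E[\Xi(G\cup K)-\Xi(G)].\tag{18}$$

Put

$$\Delta^K=U(G\cup K)-U(G),\qquad T_{vv'}=\sum_Kc_{v,K}\,p^{|K|}\Delta_{v'}^K .$$

By (18), $\mathbb ET_{vv'}=\operatorname{Cov}(U_v,U_{v'})$. By (3) and the hypothesis, this equals $t^2\mathbf 1[v=v']+O(n^{-c}+n^{-1})$. We next show that, w.o.p. and for all $K,v,v'$,

$$\|\Delta^K\|_\infty=\tilde O(\Phi^{-1/2}),\qquad |T_{vv'}-\mathbb ET_{vv'}|=\tilde O(\Phi^{-1/2}).\tag{19}$$

The first bound follows directly from Lemma 2.3 with $\Psi=\Phi$. For the second, $T_{vv'}$ is a bounded linear combination, over pairs of patterns $A,A'$, of the sums

$$\frac1{\sigma_A\sigma_{A'}}\sum_{K'}\ \sum_{\emptyset\ne J\subseteq K'}c(K',J)\big(\mathbf 1[K'\setminus J\subseteq G]-\mathbf 1[K'\subseteq G]\big).$$

Here $K'$ ranges over the copies of $A'$ at $v'$. The coefficient $c(K',J)$ is $p^{e_A}$ times the number of copies $K$ of $A$ at $v$ with $K\cap K'=J$. Thus

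$$c(K',J)=O(n^{v_A-v_J}p^{e_A})=O(\mu_Ap^{|J|}/\Phi).$$

Split the sum according to the positions of $v'$ and $J$ in $A'$. After dividing by the last bound, each piece has the form of Lemma 2.3, with $\nu=O(\mu_{A'}p^{-|J|})$. The total deviation is therefore

$$\tilde O\Big(\frac{\mu_A\mu_{A'}}{\sigma_A\sigma_{A'}\Phi^{3/2}}\Big)=\tilde O(\Phi^{-1/2}),$$

which proves (19). For large enough $C$, it also follows that $\|\Delta^K\|_\infty\le1/\beta$ w.o.p.

**Interpolation.** Let $W=\sqrt\lambda\,U+\sqrt{1-\lambda}\,tZ$ for $0<\lambda<1$. Then

$$\frac d{d\lambda}\mathbb E\psi(W)=\frac12\sum_v\mathbb E\Big[\partial_v\psi(W)\Big(\frac{U_v}{\sqrt\lambda}-\frac{tZ_v}{\sqrt{1-\lambda}}\Big)\Big].$$

Apply Gaussian integration by parts to the terms with $Z_v$. Apply (18) to the terms with $U_v$, and expand $\partial_v\psi(W+\sqrt\lambda\,\Delta^K)$ to first order. By (17) and (19), the derivative equals

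$$\frac12\sum_{v,v'}\mathbb E\big[\partial_v\partial_{v'}\psi(W)\,(T_{vv'}-t^2\mathbf 1[v=v'])\big]+\tilde O\big(\beta^3\sqrt\Phi\cdot\Phi^{-1}\big).$$

The event on which (19) fails contributes $n^{-\omega(1)}$, because $p\ge1/n$ makes every quantity involved polynomially bounded. By (17) and (19), the whole expression is $\tilde O(\Phi^{-1/2}+n^{-c}+n^{-1})$, uniformly in $\lambda$. This is $o(1)$ for large enough $C$. Integrating over $\lambda$ proves (16).

**The four conclusions.** For (a), apply (16) to $\log\sum_ve^{by_v}$ and use (15).

For (b), take $\Lambda_1=\log\sum_ve^{\beta y_v}$, $\Lambda_2=0$ and $\zeta(z)=\sqrt{1+(z/\beta-tb)^2}$. Then use (15) together with $0\le\Lambda_1/\beta-\max_vy_v\le\log^{-2}n$.

For (c), the largest weight is at least the sum of the squared weights. That sum is $\psi=e^{\Lambda_1-\Lambda_2}$, where

$$\Lambda_1=\log\sum_ve^{2by_v}\ \le\ \Lambda_2=\log\sum_{v,v'}e^{b(y_v+y_{v'})}.$$

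Gaussian integration by parts gives

$$\frac d{dt}\,\mathbb E\log\sum_ve^{tbZ_v}=tb^2\big(1-\mathbb E\psi(tZ)\big).$$

For $t>1$, convexity and (15) show that this derivative is $(2+o(1))\log n$. Hence $\mathbb E\psi(tZ)\to1-1/t$, and (16) transfers this limit to $U$.

For (d), apply (16) to $\log\sum_v(e^{\beta y_v}+e^{-\beta y_v})$. Since $t=0$, it gives $\beta\,\mathbb E\max_v|U_v|\le\log(2n)+o(1)$. ∎
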